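# The Price of Tractable Optimism in Preference-Based Reinforcement Learning: A Tight Fourth-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for learning from trajectory preferences maximize an exploration bonus, the Mahalanobis norm of a $d$-dimensional policy feature. Schlaginhaufen, Ouhamma and Kamgarpour avoid this problem by sampling random rewards, at the cost of a factor $\sqrt d$. We determine how far that factor can be reduced when the MDP is given as a table. For short-horizon MDPs and for deterministic MDPs, a polynomial-time algorithm maximizes the bonus within a factor $\tilde O(d^{1/4})$. Our main result is a matching lower bound: under the randomized exponential time hypothesis, no polynomial-time algorithm achieves $d^{1/4-\zeta}$ for any $\zeta>0$. As a consequence, preference-free exploration has a computational–statistical gap. At high confidence, $\tilde O(d\log(1/\delta)/\varepsilon^2)$ comparisons suffice in deterministic MDPs, while the optimal exponent of $d$ for polynomial-time learners is $3/2$.

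## 1 Introduction

In preference-based reinforcement learning (RL), a reward is inferred from comparisons of trajectories. Comparisons are costly, so the learner looks for policies whose features are poorly covered by its data. Optimistic methods find them by maximizing an exploration bonus (Pacchiano et al., 2021). With trajectory-level feedback this is a convex maximization problem, which Efroni et al. (2021) conjectured to be intractable even in tabular MDPs.

This difficulty motivates randomized exploration (Wu and Sun, 2023). Schlaginhaufen, Ouhamma and Kamgarpour (2025), henceforth SOK, use it to collect all comparisons in a single batch. Their algorithm RPO-Explore builds an $\tilde O(\sqrt d)$-approximate G-optimal design, and this factor carries over to their suboptimality bound (SOK, Theorem 3.5 and Remark B.1). They justify the loss by the conjectured hardness of optimism (SOK, Appendix E.2).

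Hardness of exact maximization does not settle the matter. The exact problem contains MAX-CUT, but the analysis of SOK needs only an approximate maximizer, and a better approximation factor improves it directly. The relevant question is which factor can be achieved in polynomial time.

**Contributions.**

- We show that approximating the bonus within $d^{1/4-\zeta}$ is hard, both at horizon one and in deterministic MDPs (Theorem 3.2). In the deterministic case this covers all the bonuses that SOK list for preference-free exploration.
- We give an algorithm that attains the exponent $1/4$ in both classes (Theorem 3.1).
- We deduce matching bounds on the number of comparisons used by polynomial-time preference-free learners at high confidence (Theorem 4.1). The lower bound applies whether or not the learner uses a bonus.

## 2 Preliminaries

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $H$, $1/\varepsilon$ and $\log(1/\delta)$. We ignore rounding in matrix square roots, eigenvectors and sampling, for which polynomially many bits suffice.

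**Setting.** An MDP has disjoint finite layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, and features $\phi(s,a)\in\mathbb R^d$. Its initial distribution, transitions and features are given as a table. *Polynomial time* means polynomial in the size of this table. The MDP is *deterministic* if its initial state and transitions are.

For a trajectory $\tau$ and a policy $\pi$, let $\phi(\tau)=\sum_h\phi(s_h,a_h)$ and $\phi(\pi)=\mathbb E_\pi\phi(\tau)$. Our hard instances embed in the discounted model of SOK: append an absorbing state with zero features and multiply the features of layer $h$ by $\gamma^{1-h}$.

**Exploration bonus.** Given a positive definite matrix $V$ and a reference policy $\pi'$, the bonus is
$$b(\pi)=\|\phi(\pi)-\phi(\pi')\|_{V^{-1}}.$$
SOK also consider the first and second moments of $\|\phi(\tau)-\phi(\tau')\|_{V^{-1}}$. If the MDP and $\pi'$ are deterministic, their maxima are $\max_\pi b(\pi)$ and its square.

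**Preference model.** Comparing $\tau$ with $\tau'$ returns an independent Bernoulli label with mean $\sigma(\langle\theta^*,\phi(\tau)-\phi(\tau')\rangle)$, where $\sigma(y)=1/(1+e^{-y})$. For statistical statements we assume $\|\theta^*\|\le1$ and $\|\phi(s,a)\|\le1/H$. The link constant $\kappa$ of SOK is then an absolute constant.

**Preference-free learners.** Such a learner reads the table and chooses, possibly at random, at most $T$ trajectory pairs. It then receives their labels and outputs a policy $\hat\pi$. It is *$(\varepsilon,\delta)$-correct* if, on every instance, with probability at least $1-\delta$,
$$\mathsf{SubOpt}(\hat\pi):=\max_\pi\langle\theta^*,\phi(\pi)-\phi(\hat\pi)\rangle\le\varepsilon .$$
The running time of a polynomial-time learner may also depend polynomially on $1/\varepsilon$ and $\log(1/\delta)$.

Our lower bounds use the randomized exponential time hypothesis (Impagliazzo et al., 2001).

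**Assumption 2.1 (ETH).** No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$.

## 3 Approximate optimism

### 3.1 Algorithm

Randomized exploration plans for rewards that point in generic directions. We add a list $\mathcal L$ of directions read off from the MDP. Replacing $\phi$ by $V^{-1/2}\phi$, we assume $V=I$.

**General MDPs.** Let $\psi(s,a)$ be the expected feature sum from playing $a$ in $s$ and then following $\pi'$. The list $\mathcal L$ contains all advantage vectors
$$A(s,a)=\psi(s,a)-\mathbb E_{a'\sim\pi'(s)}\psi(s,a').$$

**Deterministic MDPs.** Pad the horizon to a power of two with zero features, and let all paths end in one terminal state $s_{H+1}$. Whenever $s'$ is reachable from $s$, fix one *canonical* path between them, with feature sum $\bar\psi(s,s')$. We add to $\mathcal L$ all vectors of the forms
$$\bar\psi(s_1,s_{H+1})-\phi(\pi'),\qquad \bar\psi(s,s')+\bar\psi(s',s'')-\bar\psi(s,s''),\qquad \phi(s,a)-\bar\psi(s,\mathrm{next}(s,a)).$$

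> **Algorithm 1 (approximate bonus maximization).**
> 1. Construct $\mathcal L$ and a 4-wise independent family $\mathcal G$ of $O(d^2)$ vectors in $\{\pm1\}^d$ (Alon et al., 1986).
> 2. For each $\theta\in\mathcal G\cup\mathcal L$, compute a deterministic optimal policy for the reward $\langle\theta,\phi\rangle$ by backward induction.
> 3. Return the policy with the largest bonus among these.

### 3.2 Theoretical results

#### 3.2.1 Approximation guarantee

**Theorem 3.1.** *Algorithm 1 runs in polynomial time and returns a policy $\hat\pi$ with $\max_\pi b(\pi)\le\rho\, b(\hat\pi)$, where*
$$\rho=2d^{1/4}\sqrt H\ \text{ in general},\qquad \rho=2d^{1/4}\sqrt{\log_2(8H)}\ \text{ in deterministic MDPs}.$$

**Comparison with prior work.** With only a linear optimization oracle and $\mathrm{poly}(d)$ calls, the best factor for the radius of a convex body is of order $\sqrt{d/\log d}$ (Brieden et al., 2001). Algorithm 1 does better because it reads the table. Trying the data vectors themselves as directions is an idea from the approximation of matrix norms (Guth et al., 2023; Hopkins and Tiegel, 2026). Our two lists come from the performance difference lemma (Kakade and Langford, 2002) and from recursive path halving (Savitch, 1970).

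**Proof idea.** The optimal feature vector is a sum of a few groups of pieces, and the pieces in one group can be switched on independently. If their total length is large, a sign vector finds a large bonus. Otherwise, some piece is well aligned with the optimum. The proof is in Appendix A.

#### 3.2.2 Lower bound

**Theorem 3.2.** *Suppose Assumption 2.1 holds and fix $\zeta\in(0,1/4)$. No randomized polynomial-time algorithm approximates $\max_\pi b(\pi)$ within a factor $d^{1/4-\zeta}$. This holds with $V=I$, a deterministic $\pi'$, at most $d$ states and $\exp(\mathrm{polylog}\,d)$ actions, in each of the following classes:*

1. *MDPs with $H=1$;*
2. *deterministic MDPs with one state per layer.*

**Comparison with prior work.** Geometrically, both cases ask for the Euclidean radius of a Minkowski sum of finite sets. For centered two-point sets, the optimal factor is the constant $\sqrt{\pi/2}$ (Nesterov, 1998; Briët et al., 2017). Superconstant hardness is known for related problems, including norm maximization over general polytopes (Brieden, 2002) and the $2\to4$ norm (Barak et al., 2012), but those factors are subpolynomial. We know of no earlier lower bound for the bonus in explicit MDPs that is polynomial in $d$.

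Our reduction follows Aaronson et al. (2014) and Dinur and Manurangsi (2018) in using assignments to large random sets of clauses as labels. Its product step is the argument of Dinur and Steurer (2014). The new ingredient is an agreement bound on the affine plane that is sharp enough to give the exact exponent.

**Proof idea.** Each point of $\mathbb F_q^2$ receives a random part of a formula. The states are $q^2$ lines, and an action satisfies everything that the points of its line received. If the formula is satisfiable, all lines agree and their features sum to a vector of length $q^2$. If it is far from satisfiable, a percolation argument bounds the length of every sum by about $q^{3/2}$.

The gap is thus the fourth root of the number of states, and tensor powers preserve this relation. A random projection then brings the dimension down to almost the number of states. The proof is in Appendix B.

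## 4 Preference-free exploration in polynomial time

### 4.1 Algorithm

We replace the reward sampling step of RPO-Explore by Algorithm 1.

> **Algorithm 2 (preference-free exploration in deterministic MDPs).**
> 1. Set $V_1=4I$ and fix a deterministic policy $\pi'$.
> 2. For $t=1,\dots,T$, run Algorithm 1 on $(V_t,\pi')$ to get $\pi_t$. Set $x_t=\phi(\pi_t)-\phi(\pi')$ and $V_{t+1}=V_t+x_tx_t^\top$.
> 3. Query all $T$ pairs, and compute the maximum likelihood estimate $\hat\theta$ over the unit ball.
> 4. Return an optimal policy for $\hat\theta$.

### 4.2 Theoretical result

**Theorem 4.1.** *Consider deterministic MDPs.*

1. *Algorithm 2 runs in polynomial time and is $(\varepsilon,\delta)$-correct with*
$$T=\tilde O\big(d^{3/2}(d+\log(1/\delta))/\varepsilon^2\big).$$
*If the bonus is maximized exactly instead, the factor $d^{3/2}$ becomes $d$.*
2. *Fix $c\ge1$ and $\zeta\in(0,1/2)$, and let $\delta=e^{-d^c}/8$. Under Assumption 2.1, no polynomial-time preference-free learner is $(\varepsilon,\delta)$-correct for all $d$ and $\varepsilon$ with*
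$$T=\tilde O\big(d^{3/2-\zeta}\log(1/\delta)/\varepsilon^2\big).$$

For example, when $c=1$, unlimited computation needs $\tilde O(d^2/\varepsilon^2)$ comparisons, and the optimal exponent in polynomial time is $5/2$.

**Comparison with prior work.** At constant confidence, part 1 lowers the $\tilde O(d^3/\varepsilon^2)$ bound of SOK to $\tilde O(d^{5/2}/\varepsilon^2)$ on this class. Their result is more general, since it needs only an RL oracle. Scheid et al. (2024) and Maiti et al. (2026) give statistical bounds for non-adaptive designs with preference and reward feedback, respectively. Part 2 identifies an additional cost that is purely computational.

**Proof idea.** A correct learner must measure every direction in which the set of policy features is wide. If all its queries are short, this certifies that the set is narrow on half of the dimensions. Recursing on the other half approximates the radius. The proof is in Appendix C.

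## 5 Conclusion

In short-horizon and in deterministic tabular MDPs, the $\sqrt d$ loss in maximizing the bonus can be reduced to $d^{1/4}$, and under ETH no further. Three questions remain open here. Our hard instances have quasi-polynomially many actions in $d$, and we do not know whether polynomially many suffice. For stochastic MDPs with long horizons, the optimal exponent lies between $1/4$ and $1/2$. Finally, the gap in Theorem 4.1 concerns one batch of comparisons at high confidence. It does not exclude better polynomial-time rates for regret or at constant confidence.

# Appendix

## A Proof of Theorem 3.1

The algorithm solves polynomially many planning problems, so it runs in polynomial time. Let $Z=\{\phi(\pi)-\phi(\pi')\}$ and $f(\theta)=\max_{z\in Z}\langle\theta,z\rangle$, and let $\hat b$ be the bonus of the output. By construction,
$$f(\theta)\le\hat b\,\|\theta\|\qquad\text{for all }\theta\in\mathcal G\cup\mathcal L.\tag{1}$$
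Let $z^*$ be a longest vector in $Z$. By convexity, we may take it to be attained by a deterministic policy $\pi^*$.

*Step 1 (a sufficient decomposition).* Suppose that $z^*=\sum_{j=1}^m\sum_i y_{j,i}$, where:

- each $y_{j,i}$ is a nonnegative multiple of a vector in $\mathcal L$;
- for each level $j$, there is $z_j$ such that $z_j+\sum_{i\in I}y_{j,i}\in Z$ for every index set $I$.

Let $g$ be uniform on $\mathcal G$. For fixed $y$, the variable $\langle g,y\rangle$ has mean zero, second moment $\|y\|^2$ and fourth moment at most $3\|y\|^4$. Hölder's inequality gives $\mathbb E\langle g,y\rangle_+\ge\|y\|/(2\sqrt3)$. Choosing $I=\{i:\langle g,y_{j,i}\rangle>0\}$ and using (1), we get for every $j$
$$\sqrt d\,\hat b\ \ge\ \mathbb E f(g)\ \ge\ \frac1{2\sqrt3}\sum_i\|y_{j,i}\|.$$
Applying (1) to the pieces,
$$\|z^*\|^2=\sum_{j,i}\langle y_{j,i},z^*\rangle\le\hat b\sum_{j,i}\|y_{j,i}\|\le2\sqrt3\,m\sqrt d\,\hat b^2 .$$
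Hence $\|z^*\|\le2\sqrt m\,d^{1/4}\hat b$.

*Step 2 (general MDPs).* Telescoping gives $\phi(\pi)-\phi(\pi')=\sum_h\mathbb E_\pi A(s_h,a_h)$ for every $\pi$. Take
$$y_{h,s}=\Pr\nolimits_{\pi^*}[s_h=s]\,A(s,\pi^*(s)),\qquad s\in\mathcal S_h.$$
Consider the policy that follows $\pi^*$ before step $h$ and on $I\subseteq\mathcal S_h$, and follows $\pi'$ elsewhere. Since $A(s,\cdot)$ has mean zero under $\pi'(s)$, its vector in $Z$ is $\sum_{h'<h}\sum_s y_{h',s}+\sum_{s\in I}y_{h,s}$. Step 1 therefore applies with $m=H$.

*Step 3 (deterministic MDPs).* Let $2^J$ be the padded horizon. For $j=0,\dots,J$, cut the path of $\pi^*$ into $2^j$ equal segments and replace each by the canonical path with the same endpoints. Call the result $\tau_j$, and let $\tau_{J+1}$ be the path of $\pi^*$ itself.

The difference $\phi(\tau_{j+1})-\phi(\tau_j)$ is a sum of vectors in $\mathcal L$, one for each segment of $\tau_j$. Refining any subset of these segments gives a valid path, so this sum is a level as in Step 1. The single vector $\phi(\tau_0)-\phi(\pi')$ is one more level, because $0\in Z$. Thus $m=J+2\le\log_2(8H)$. ∎

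## B Proof of Theorem 3.2

We use the quasi-linear PCP theorem (Dinur, 2007), with bounded occurrences (Papadimitriou and Yannakakis, 1991). It provides constants $\eta>0$ and $D$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas $\Psi$ with $n\le n_0\,\mathrm{polylog}(n_0)$ clauses. Each of the at most $3n$ variables of $\Psi$ occurs in at most $D$ clauses. Satisfiable formulas map to satisfiable ones. Unsatisfiable formulas map to *far* ones, in which every assignment violates at least $\eta n$ clauses.

Under Assumption 2.1, satisfiable and far formulas therefore cannot be distinguished in time $2^{O(n^{1-c})}$ for any $c>0$.

**Proposition B.1.** *Fix $\zeta\in(0,1/4)$. Given $\Psi$, a randomized algorithm running in time $2^{O(n^{1-\zeta/80})}$ outputs integers $M\le d$, a threshold $r\ge d^{-2}$, and vectors $\phi(s,a)\in\mathbb Q^d$ for $s\in[M]$ and $a\in\mathcal A$. Here $d\ge n$, $\log|\mathcal A|\le(\log d)^{O(1/\zeta)}$, and a null action has $\phi(s,\bot)=0$ for all $s$.*

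*With probability $1-o(1)$, all these vectors have norm at most $1/M$, and $\mathrm{OPT}:=\max_{a_1,\dots,a_M}\|\sum_s\phi(s,a_s)\|$ satisfies*
$$\mathrm{OPT}> d^{1/4-\zeta}\,r\ \text{ if }\Psi\text{ is satisfiable},\qquad \mathrm{OPT}\le r\ \text{ if }\Psi\text{ is far}.$$

The theorem follows by letting $\pi'$ play the null action. Visiting the $M$ states in order gives a deterministic MDP with maximum bonus $\mathrm{OPT}$. Drawing one state uniformly gives an MDP with $H=1$ and maximum bonus $\mathrm{OPT}/M$. In either case, a polynomial-time $d^{1/4-\zeta}$-approximation would distinguish satisfiable from far formulas in time $2^{O(n^{1-\zeta/80})}$.

**Proof of Proposition B.1.** Throughout, $n$ is large in terms of $\zeta$, $\eta$ and $D$.

*Step 1 (construction).* Choose a prime $q\in[n^{1/20},2n^{1/20}]$, and set
$$\alpha=q^{-1-\zeta},\qquad \Delta=(\log q)^2/\alpha .$$
We use the point set $\mathcal P=\mathbb F_q^2$ and its $q^2$ non-vertical lines. Each line has $q$ points, each point lies on $q$ lines, and two points lie on at most one common line. A *$t$-random set* contains each point independently with probability $t$.

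Independently, draw an $\alpha$-random set $R_C$ for every clause $C$. For every variable $i$, independently draw $t_i$ uniformly from $[0,\alpha]$ and then a $t_i$-random set $R_i'$. Put
$$R_i=R_i'\cup\bigcup_{C\ni i}R_C .$$
A point *sees* $C$ if it lies in $R_C$, and sees $i$ if it lies in $R_i$. A point that sees a clause thus sees its variables. A line sees whatever its points see.

An *action* $a$ of a line $\ell$ is an assignment to the variables that $\ell$ sees which satisfies all the clauses that $\ell$ sees. A *labelled point* is a point together with an assignment to the variables it sees. In the Euclidean space with one basis vector per labelled point, define
$$v_{\ell,a}=\sum_{p\in\ell}e_{(p,\,a|_p)},$$
where $a|_p$ is the restriction of $a$ to the variables seen by $p$.

*Step 2 (good events).* A *colored graph* is a graph $G$ with a map $\chi$ from its vertices to $\mathcal P$ that is injective on every closed neighborhood. For $R\subseteq\mathcal P$, let $G[R]$ be the subgraph induced by $\chi^{-1}(R)$.

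Let $u$ be any vertex of $G$. A neighbor $w$ of $u$ is *stray for $u$ in $R$* if $\chi(w)\in R$ and $u$ has a neighbor in a component of $G[R]$ that is different from, and at least as large as, the component of $w$. All non-stray neighbors of $u$ in $G[R]$ lie in a single component. Let $S_G(R)$ count the ordered pairs $(u,w)$ with $w$ stray for $u$ in $R$.

We claim that the following hold simultaneously with probability $1-o(1)$.

- **(E1)** Every line sees at most $nq^{-\zeta/2}$ variables.
- **(E2)** For every $W\subseteq\mathcal P$ with $|W|\ge\Delta$, all but $\eta n/2$ clauses satisfy $|R_C\cap W|\ge\frac12(\log q)^2$.
- **(E3)** Every colored graph $G$ with $N\le q^3$ vertices satisfies $\sum_iS_G(R_i)\le nN\,(1+6(D+1)\log_2N)$.

There are at most $4n$ independent objects $R_C$ and $(t_i,R_i')$, and each affects at most three of the sets $R_i$.

For (E1), a line sees at most $3(D+1)nq^{-\zeta}$ variables in expectation. McDiarmid's inequality bounds its failure probability by $\exp(-\Omega(nq^{-\zeta}))$, and there are $q^2$ lines.

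For (E2), fix $W$. By the Chernoff bound, each clause fails with probability at most $e^{-(\log q)^2/8}\le\eta/4$, independently of the others. By Hoeffding's inequality, more than $\eta n/2$ clauses fail with probability at most $e^{-\eta^2n/8}$. There are at most $2^{q^2}$ sets $W$.

For (E3), fix $G$. Given $t_i$, the set $R_i$ is $t$-random with $t=1-(1-\alpha)^{D_i}(1-t_i)$, where $D_i\le D$ counts the clauses containing $i$. This $t$ is uniform on a subinterval of $[0,(D+1)\alpha]$ of length at least $\alpha/2$. Its density is therefore at most $2(D+1)/t$, and Lemma D.1 gives
$$\mathbb E S_G(R_i)\le2(D+1)N\log_2N.$$
Since $0\le S_G\le N^2$, McDiarmid's inequality shows that $\sum_iS_G(R_i)$ exceeds its mean by $nN$ with probability at most $\exp(-n/(18q^6))$. Up to isomorphism there are $\exp(O(q^6))$ colored graphs on at most $q^3$ vertices. As $n\ge(q/2)^{20}$, a union bound proves the claim.

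From now on we assume (E1)–(E3).

*Step 3 (agreement is sparse).* Suppose $\Psi$ is far. Fix any set of lines and an action $a_\ell$ for each. Let $G$ be the graph whose vertices are the labelled points occurring in the vectors $v_{\ell,a_\ell}$. Two vertices are adjacent if they occur in the same vector. Let $\chi$ map a labelled point to its point.

The graph $G$ has at most $q^3$ vertices. It is a colored graph, because two points share at most one line and that line gives each of them one label. Adjacent vertices agree on every variable that both see.

We claim that every nonempty induced subgraph $G'$ of $G$ has a vertex of degree less than $\Delta$. Suppose $G'$ is a counterexample. By (E3) and averaging, $G'$ has a vertex $u$ with
$$\#\{(i,w): w\text{ is stray for }u\text{ in }R_i\}=O(n\log q),\tag{2}$$
where neighbors and components are taken in $G'$.

Every vertex of $G'[R_i]$ gives a value to the variable $i$, and this value is constant on components. Hence the non-stray neighbors of $u$ that see $i$ all give it the same value $\xi_i$. If there are no such neighbors, choose $\xi_i$ arbitrarily.

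The assignment $\xi$ violates at least $\eta n$ clauses. The neighbors of $u$ occupy at least $\Delta$ distinct points. By (E2), at least $\eta n/2$ violated clauses are each seen by at least $\frac12(\log q)^2$ neighbors of $u$.

A neighbor $w$ that sees a violated clause $C$ satisfies $C$. It therefore disagrees with $\xi$ on some variable $i$ of $C$, so it is stray for $u$ in $R_i$. Each pair $(i,w)$ arises from at most $D$ clauses. The left side of (2) is thus at least $\eta n(\log q)^2/(4D)$, a contradiction for large $n$.

*Step 4 (a spectral bound).* Keep the setting of Step 3, and let $B$ be the matrix with rows $v_{\ell,a_\ell}$ and columns indexed by the vertices of $G$. By repeatedly deleting a vertex of degree less than $\Delta$, we see that any vertex set $L$ spans at most $\Delta|L|$ edges. Each vertex occurs in at most $q$ rows, and each edge in exactly one. Therefore
$$\|B\mathbf 1_L\|^2\le(q+2\Delta)|L|.$$
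Let $\theta$ be a nonnegative vector, with coordinates ordered as $\theta_1\ge\dots\ge\theta_N$, and put $\theta_{N+1}=0$. Writing $\theta=\sum_j(\theta_j-\theta_{j+1})\mathbf 1_{[j]}$ gives
$$\|B\theta\|\le\sqrt{q+2\Delta}\,\sum_j\theta_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{(q+2\Delta)(1+3\log q)}\;\|\theta\|.$$
The last step uses Cauchy–Schwarz and $\sqrt j-\sqrt{j-1}\le1/\sqrt j$. Since $B$ is nonnegative, its operator norm satisfies $\|B\|^2\le\Lambda:=q^{1+2\zeta}$.

It follows that all weights $f\ge0$ satisfy
$$\Big\|\sum_{\ell,a}f(\ell,a)\,v_{\ell,a}\Big\|^2\le\Lambda\sum_\ell\Big(\sum_af(\ell,a)\Big)^2 .\tag{3}$$
Indeed, for each line of positive total weight, draw $a_\ell$ with probability proportional to $f(\ell,\cdot)$. Then apply Jensen's inequality and the bound on $\|B^\top\|$.

*Step 5 (tensor power).* Let $k=\lceil q^{\zeta/4}\rceil$. The states are the $M=q^{2k}$ tuples $s=(\ell_1,\dots,\ell_k)$. The actions of $s$ are the tuples $a=(a_1,\dots,a_k)$ of actions of its lines, with vectors
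$$v_{s,a}=v_{\ell_1,a_1}\otimes\dots\otimes v_{\ell_k,a_k},\qquad \|v_{s,a}\|=M^{1/4}.$$
Add a null action with vector zero, and pad the action sets to a common size with copies of it. By (E1), $\log_2|\mathcal A|\le3nq^{-\zeta/4}$.

If $\Psi$ is satisfiable, restrict a satisfying assignment to every line. Then $\sum_\ell v_{\ell,a_\ell}$ has $q^2$ nonzero coordinates, each equal to $q$. Its $k$-th tensor power has the form $\sum_sv_{s,a_s}$ and has norm $M$.

If $\Psi$ is far, (3) and Lemma D.2 show that every sum $\sum_sv_{s,a_s}$ has norm at most $\sqrt{\Lambda^kM}=M^{3/4+\zeta/2}$.

*Step 6 (dimension reduction).* Let $d=Mq^{20}$, so that $Mn\le d\le M^{1+\zeta}$. Let $\Pi$ be a matrix with $d$ rows and independent uniform entries $\pm1/\sqrt d$. It preserves the norm of any fixed vector within a factor of two with probability $1-e^{-\Omega(d)}$ (Achlioptas, 2003).

There are $|\mathcal A|^M=e^{o(d)}$ sums $\sum_sv_{s,a_s}$, and they include the individual vectors. With probability $1-o(1)$, all their norms are preserved within a factor of two. Set
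$$\phi(s,a)=\frac{\Pi v_{s,a}}{2M^2},\qquad r=M^{-5/4+\zeta/2}.$$
Then $\|\phi(s,a)\|\le1/M$, and $\mathrm{OPT}\le r$ in the far case. In the satisfiable case,
$$\frac{\mathrm{OPT}}r\ge\tfrac14M^{1/4-\zeta/2}\ge\tfrac14d^{1/4-3\zeta/4}>d^{1/4-\zeta}.$$

The algorithm aborts if (E1) fails. Otherwise, the numbers of states, actions and coordinates are all $2^{O(n^{1-\zeta/80})}$, and so is the running time. Finally, $\log_2d\ge k\ge n^{\zeta/80}$ gives $\log_2|\mathcal A|\le(\log_2d)^{80/\zeta}$. ∎

## C Proof of Theorem 4.1

### C.1 Upper bound

Let $\rho$ be the approximation factor of the bonus maximizer. For every $t\le T$, since $V_{T+1}\succeq V_t$,
$$\max_\pi\|\phi(\pi)-\phi(\pi')\|_{V_{T+1}^{-1}}^2\le\rho^2\|x_t\|^2_{V_t^{-1}}.$$
Averaging over $t$ and using Lemma D.3(a) bounds the left side by $2\rho^2d\log(1+T)/T$. By the optimality of $\hat\pi$ for $\hat\theta$ and Lemma D.3(b), with probability at least $1-\delta$,
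$$\mathsf{SubOpt}(\hat\pi)\le\max_\pi\langle\theta^*-\hat\theta,\phi(\pi)-\phi(\hat\pi)\rangle\le2\beta\rho\sqrt{2d\log(1+T)/T}.$$
Thus $T=\tilde O(\rho^2d(d+\log(1/\delta))/\varepsilon^2)$ suffices. Theorem 3.1 gives $\rho^2=\tilde O(\sqrt d)$, and exact maximization gives $\rho=1$. ∎

### C.2 Lower bound

Suppose a learner as in part 2 exists. Take the deterministic MDP from Proposition B.1 with parameter $\zeta/4$, and condition on the conclusions of that proposition. Let $X$ be the set of differences $\phi(\tau)-\phi(\tau')$. If $\Psi$ is far, all vectors in $X$ have norm at most $2r$. If $\Psi$ is satisfiable, some vector has norm above $d^{1/4-\zeta/4}r$. We use the learner, with $\varepsilon=r$, to distinguish these cases.

*Step 1 (a correct learner measures every wide direction).* Let $E\subseteq\mathbb R^d$ be a subspace of dimension $d'$. Project the features orthogonally onto $E$, and run the learner on this $d'$-dimensional instance, with $\delta=e^{-(d')^c}/8$. Let $x_1,\dots,x_T\in E$ be the queried feature differences, padded with zeros. Put
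$$\Sigma=\mathbb E\Big[\frac1T\sum_tx_tx_t^\top\Big].$$
The law of the queries does not depend on the reward.

For a unit vector $\theta\in E$, let $\omega(\theta)=\max_{x\in X}\langle\theta,x\rangle$. If $\omega(\theta)\ge3r$, both rewards $\pm3r\theta/\omega(\theta)$ are admissible. The suboptimalities of any policy under these two rewards sum to $3r$, so no policy is $r$-optimal for both.

By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), the KL divergence between the two transcripts is at least $\log(1/(4\delta))$. Moreover,
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(y))\,\|\,\mathrm{Ber}(\sigma(-y))\big)=y\tanh(y/2)\le y^2/2 .$$
Together these give
$$\omega(\theta)^2\le\frac{9r^2T}{2\log(1/(4\delta))}\,\theta^\top\Sigma\theta .$$
Now insert the assumed bound on $T$. Since $H\le d$ and $1/r\le d^2$, the hidden factors are $d^{o(1)}$. Hence there is $\Gamma=d^{1/2-\zeta+o(1)}$, independent of $E$, such that
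$$\omega(\theta)^2\le9r^2+\Gamma d'\,\theta^\top\Sigma\theta\qquad\text{for all unit }\theta\in E.\tag{4}$$

*Step 2 (halving the dimension).* Start with $E=\mathbb R^d$ and repeat the following until $E=\{0\}$.

1. Run the learner's query selection independently $\lceil d^3/r^4\rceil$ times. If some queried difference has norm above $2r$, stop and answer "satisfiable".
2. Let $\hat\Sigma$ be the average of the resulting matrices $\frac1T\sum_tx_tx_t^\top$. Let $F\subseteq E$ be spanned by eigenvectors for its $\lceil d'/2\rceil$ smallest eigenvalues on $E$.
3. Replace $E$ by $E\cap F^\perp$.

If the loop ends, answer "far". There are at most $1+\log_2d$ iterations, and the total time is polynomial in the table size.

*Step 3 (correctness).* On a far formula the answer is correct, because projections do not increase norms. Suppose $\Psi$ is satisfiable. Each sampled matrix has Frobenius norm at most $4$. By Chebyshev's inequality, $\|\hat\Sigma-\Sigma\|\le r^2/d$ in every iteration with probability $1-O(\log d/d)$. Assume this event, and suppose the loop ends.

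In every iteration we then have $\operatorname{tr}\hat\Sigma\le4r^2$, so the eigenvalues of $\hat\Sigma$ on $F$ are at most $8r^2/d'$. Thus $\theta^\top\Sigma\theta\le9r^2/d'$ for unit $\theta\in F$. By (4), the projection of any $x\in X$ onto $F$ has squared norm at most $9(1+\Gamma)r^2$.

The subspaces $F$ form an orthogonal decomposition of $\mathbb R^d$. Consequently,
$$\max_{x\in X}\|x\|\le3r\sqrt{(1+\Gamma)(1+\log_2d)}=d^{1/4-\zeta/2+o(1)}\,r .$$
This is impossible for a satisfiable formula when $n$ is large. The procedure therefore distinguishes satisfiable from far formulas in time $2^{O(n^{1-\zeta/320})}$, contradicting Assumption 2.1. ∎

**Remark C.1 (G-optimal design).** Steps 2 and 3 use only inequality (4). A $\rho$-approximate G-optimal design satisfies $\omega(\theta)^2\le\rho^2d'\,\theta^\top\Sigma\theta$ by definition. Computing such a design with $\rho=d^{1/4-\zeta}$ is therefore also hard under Assumption 2.1.

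## D Technical results

### D.1 Percolation on colored graphs

We use the definitions from Step 2 of Appendix B. Write $\mathbb E_t$ for the expectation over a $t$-random set $R$.

**Lemma D.1.** *Every colored graph $G$ with $N$ vertices satisfies*
$$\int_0^1\mathbb E_t[S_G(R)]\,\frac{\mathrm dt}t\le N\log_2N .$$

*Proof.* Fix a vertex $w$, and let $S_w(R)$ count the vertices $u$ for which $w$ is stray in $R$. Let $\mathbb E_t'$ denote expectation conditional on $\chi(w)\in R$. Since $S_w$ vanishes outside this event, $\mathbb E'_tS_w=\mathbb E_tS_w/t$.

For $R\ni\chi(w)$, let $F(R)$ be the base-two logarithm of the size of the component of $w$ in $G[R]$. This function is nondecreasing in $R$ and takes values in $[0,\log_2N]$. The Margulis–Russo formula gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_t'F(R)=\sum_{p\ne\chi(w)}\mathbb E_t'\big[F(R\cup\{p\})-F(R\setminus\{p\})\big].$$

Suppose $w$ is stray for $u$ in $R$. Then $\chi(u)\notin R$, since otherwise $u$ would join the two components in question. Adding $\chi(u)$ to $R$ does join them, which at least doubles the component of $w$. The bracket for $p=\chi(u)$ is therefore at least $1$.

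Distinct neighbors $u$ of $w$ have distinct colors, all different from $\chi(w)$, and every bracket is nonnegative. Hence the derivative is at least $\mathbb E_tS_w/t$. Integrating over $t$ and summing over $w$ proves the lemma. ∎

### D.2 Products

Call a family of vectors $(v_{s,a})$ with nonnegative entries *$\Lambda$-bounded* if, for all $f\ge0$,
$$\Big\|\sum_{s,a}f(s,a)v_{s,a}\Big\|^2\le\Lambda\sum_s\Big(\sum_af(s,a)\Big)^2 .$$
The next lemma is the multiplicativity argument of Dinur and Steurer (2014), in the form we need.

**Lemma D.2.** *If $(v_{s,a})$ is $\Lambda$-bounded and $(v'_{s',a'})$ is $\Lambda'$-bounded, then the family $(v_{s,a}\otimes v'_{s',a'})$, with states $(s,s')$ and actions $(a,a')$, is $\Lambda\Lambda'$-bounded.*

*Proof.* Let $f=f(s,s',a,a')\ge0$, and let $j$ range over the coordinates of the second factor. Since $v'$ is nonnegative,
$$\begin{aligned}
\Big\|\sum f\,v_{s,a}\otimes v'_{s',a'}\Big\|^2
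&=\sum_j\Big\|\sum_{s,a}\Big(\sum_{s',a'}f\,v'_{s',a'}(j)\Big)v_{s,a}\Big\|^2\\
&\le\Lambda\sum_s\Big\|\sum_{s',a'}\Big(\sum_af\Big)v'_{s',a'}\Big\|^2
\le\Lambda\Lambda'\sum_{s,s'}\Big(\sum_{a,a'}f\Big)^2 .\qquad∎
\end{aligned}$$

### D.3 Standard estimates

**Lemma D.3.** *Let $x_1,\dots,x_T\in\mathbb R^d$ be fixed vectors of norm at most $2$, and let $V_t=4I+\sum_{j<t}x_jx_j^\top$.*

*(a) (Lattimore and Szepesvári, 2020, Lemma 19.4.) We have $\sum_{t\le T}\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T/d)$.*

*(b) (SOK, Lemma 3.1.) Suppose $\|\theta^*\|\le1$, and let $\hat\theta$ be the maximum likelihood estimate over the unit ball from independent labels with means $\sigma(\langle\theta^*,x_t\rangle)$. With probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_{V_{T+1}}^2\le\beta^2=O\big(\log(1/\delta)+d\log(1+T)\big).$$
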